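# Stabilization from Steady-State Cascade Operators: Optimal Rates for Linear Feedback and a Logarithmic-Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract**—The steady-state cascade operators of a stable linear plant encode finitely many of its moments, and are used for low-gain stabilization of marginally stable systems driven by the plant. We ask which driven systems, including exponentially unstable ones, can be stabilized from these data, and how quickly. The plant has unknown order, and its transfer matrix is bounded, by an arbitrarily large constant, to the right of a known Lipschitz curve $\operatorname{Re}s=-d(\operatorname{Im}s)$ with $\inf d>0$. The driven modes are controllable and lie to the right of $-\inf d$. We determine the supremum of the decay rates, up to $\inf d$, that linear time-varying feedback can guarantee uniformly over such plants. It is expressed through a least harmonic majorant, and is approached by periodic controllers with one tuning parameter. It follows that all such driven systems, however unstable, can be stabilized in this sense if and only if $\int d(\omega)(1+\omega^2)^{-1}\,\mathrm d\omega$ diverges.

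**Index Terms**—Sylvester equations, moments, cascade stabilization, periodic feedback, fundamental limitations

## I. Introduction

Cascade interconnections are commonly analyzed through Sylvester equations. Let a plant $\Sigma=(A,B,C,D)$ with output $y$ drive the system $\dot\eta=F\eta+Gy$. When $A$ and $F$ have disjoint spectra, the solutions of
$$\Pi F-A\Pi=BH,\qquad MA-FM=GC \tag{1}$$
define two linear operators
$$\mathcal C_{\rm p}(H):=C\Pi+DH,\qquad \mathcal C_{\rm d}(G):=-MB+GD. \tag{2}$$
Simpson-Porco, Astolfi, and Scarciotti [1] call these the *steady-state cascade (SSC) operators*. They show that the operators depend on $\Sigma$ only through its moments at the eigenvalues of $F$.

The stabilizers catalogued in [1, Section III-A] fall into two groups. Those in the first group accept unstable $F$, but use $M$ and hence a full plant model. Those in the second group need only an SSC operator when the plant is stable. In return, they require a small gain and exclude eigenvalues of $F$ in the open right half-plane. The resulting loss of performance is regarded in [1, Remark 5] as the cost of using so little information.

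It does not seem to have been asked whether these restrictions come from the data or from the designs. Which cascades can be stabilized from their SSC operators, and at what rate? The answer depends on a feature of the plant that moments do not record, namely how its damping grows with frequency.

*Contributions:* We describe the damping by a Lipschitz profile $d$. We consider plants of all orders that have the given SSC operators and obey an arbitrarily large gain bound on the region defined by $d$. The driven modes are assumed controllable and to the right of $-\inf d$. There are three contributions.

First, Theorem 1 gives an exact threshold for the decay rates, below $\inf d$, that linear feedback can guarantee uniformly over these plants. It covers multivariable plants and every Jordan structure of $F$. Section III-A approaches the threshold with a periodic controller, and Section III-B shows that no linear time-varying controller of any finite order passes it.

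Second, Corollary 1 shows that SSC data give all of these rates, for every $F$, exactly when the logarithmic integral of $d$ diverges. A positive lower bound on damping ratios is sufficient.

Third, Section III-C shows that time-invariant feedback improves on the open loop only by an amount that vanishes as the gain bound grows. Section IV concludes, and the appendices contain the analytic tools.

*Notation:* The imaginary unit is $\mathrm j$, $a^+:=\max\{a,0\}$, and $Y^\#(s):=\overline{Y(\bar s)}$. The transfer matrix of $\Sigma$ is $\hat\Sigma$. A transfer matrix applied to a signal acts by causal convolution. The minimal polynomial of $F$ is $\mu$. The constant $c$ may change from line to line.

## II. Stabilization from SSC Data

### A. Definitions and Interpretation

Fix $F\in\mathbb R^{\nu\times\nu}$ and $G\in\mathbb R^{\nu\times p}$. For a real plant with $m$ inputs and $p$ outputs, consider
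$$\dot x=Ax+Bu,\qquad y=Cx+Du+y_{\rm f},\qquad \dot\eta=F\eta+Gy, \tag{3}$$
with $x(0)=0$ and $\eta(0)=\eta_0$. The continuous signal $y_{\rm f}$ is a decaying disturbance. The choice $y_{\rm f}=Ce^{At}x_0$ reproduces a non-zero initial plant state.

A *damping profile* is an even function $d:\mathbb R\to\mathbb R$ with a Lipschitz constant $L$ and with $\alpha:=\inf d>0$. It splits the plane into
$$\mathcal D:=\{s \mid \operatorname{Re}s>-d(\operatorname{Im}s)\},\qquad \Omega:=\mathbb C\setminus\mathcal D.$$
We set $\beta:=d(0)+1$, so that $-\beta\notin\overline{\mathcal D}$. A plant is *admissible* if $\operatorname{eig}(A)\cap\overline{\mathcal D}=\emptyset$. Its gain $\|\Sigma\|_{\mathcal D}:=\sup_{s\in\mathcal D}\|\hat\Sigma(s)\|$ is then finite.

The data are the SSC operators of an admissible plant $\Sigma_0$. With $\bar G:=\mathcal C_{\rm d}(G)$, we assume:

- **(A1)** $\operatorname{Re}\lambda>-\alpha$ for all $\lambda\in\operatorname{eig}(F)$;
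- **(A2)** $(F,\bar G)$ is controllable.

By [1, Theorem 1(a)], (A2) holds if $(F,G)$ is controllable and $\hat\Sigma_0$ has full row rank on $\operatorname{eig}(F)$.

Let $\mathcal P_\gamma$ be the set of admissible plants, of any finite order, that have the same SSC operators as $\Sigma_0$ and satisfy $\|\Sigma\|_{\mathcal D}\le\gamma$. Every admissible plant consistent with the data lies in some $\mathcal P_\gamma$. By the moment formulas of [1, Theorem 3], the operators agree whenever $(\hat\Sigma-\hat\Sigma_0)/\mu$ has no pole in $\operatorname{eig}(F)$.

For $\Sigma\in\mathcal P_\gamma$ and $\zeta:=\eta-Mx$, equations (1)–(3) give
$$\dot\zeta=F\zeta+\bar Gu+Gy_{\rm f}, \tag{4}$$
$$\Delta(s):=M(sI-A)^{-1}B=(sI-F)^{-1}\big(G\hat\Sigma(s)-\bar G\big). \tag{5}$$
The dynamics of $\zeta$ are therefore known, but the measurement $\eta=\zeta+\Delta u$ contains an unknown and possibly large term. If $\varphi$ is a left eigenvector of $F$ for $\lambda$, then (5) and (A2) give $\varphi G\hat\Sigma(\lambda)=\varphi\bar G\ne0$. In particular, $\varphi G\neq0$.

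A *linear controller* is a real system of any finite order,
$$\dot q=A_{\rm c}(t)q+B_{\rm c}(t)\operatorname{col}(\eta,y),\qquad u=C_{\rm c}(t)q+D_{\rm c}(t)\eta,\qquad q(0)=0.$$
Its coefficients are piecewise continuous and locally bounded. At a locally finite set of times, $q$ may be reset to a linear function of $(q,\eta)$.

Let $\sigma>-\alpha$ and $\|y_{\rm f}\|_\alpha:=\sup_{t\geq0}e^{\alpha t}|y_{\rm f}(t)|$. The controller *guarantees the exponent $\sigma$ on $\mathcal P_\gamma$* if there is one constant $c$ such that
$$|\eta(t)|+|u(t)|\le c\,e^{\sigma t}\big(|\eta_0|+\|y_{\rm f}\|_\alpha\big),\qquad t\ge0, \tag{6}$$
for all $\Sigma\in\mathcal P_\gamma$, $\eta_0$, and $y_{\rm f}$. The plant state is then $O(e^{\sigma t})$ as well.

We call $\sigma$ *attainable* if, for every $\gamma$, some linear controller guarantees it on $\mathcal P_\gamma$. We restrict attention to $\sigma>-\alpha$ because an admissible plant may have hidden modes arbitrarily close to $\operatorname{Re}s=-\alpha$. For a single known plant, observer-based pole placement gives every $\sigma>-\alpha$.

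### B. The Attainable Exponents

Let $h$ be the least harmonic function on $\mathcal D$ satisfying $h(s)\ge(\operatorname{Re}s)^+$. Since $(\operatorname{Re}s)^+$ is subharmonic, it has a least harmonic majorant as soon as it has any [19]. If it has none, set $h\equiv+\infty$. Define
$$\sigma_\star:=\max_{\lambda\in\operatorname{eig}(F)}\Big(\operatorname{Re}\lambda-\tfrac12h(\lambda)\Big)\in[-\infty,\infty). \tag{7}$$

**Theorem 1 (Exponents Attainable from SSC Data).** *Suppose that (A1)–(A2) hold, and let $\sigma>-\alpha$.*

*(i) If $\sigma>\sigma_\star$, then $\sigma$ is attainable. Moreover, there are a constant $T_0$ and $T$-periodic linear controllers $\mathcal K_T$ such that $\mathcal K_T$ guarantees $\sigma$ on $\mathcal P_\gamma$ whenever $T\ge T_0\log(2+\gamma)$. These controllers have order at most $\nu$, measure only $\eta$, and depend only on $(F,\bar G,d,\sigma,T)$.*

*(ii) If $\sigma<\sigma_\star$, then there is a finite $\gamma$ for which no linear controller guarantees $\sigma$ on $\mathcal P_\gamma$.*

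In words, SSC data allow the exponent of a mode at $\lambda$ to be lowered by $h(\lambda)/2$. This amount does not depend on the values of the moments, on the other eigenvalues, or on the Jordan structure. The design in (i) uses the single value $\mathcal C_{\rm d}(G)$. The limitation in (ii) persists when both operators are known and $y$ is also measured.

The period replaces the low-gain parameter of [1]. Each admissible plant consistent with the data is handled by all sufficiently large $T$, and the guaranteed exponent does not deteriorate as $T$ grows.

**Corollary 1 (Logarithmic-Integral Test).** *For a damping profile $d$, the following statements are equivalent:*

*(i) $\displaystyle\int_{-\infty}^\infty\frac{d(\omega)}{1+\omega^2}\,\mathrm d\omega=\infty$;*

*(ii) $h\equiv+\infty$;*

*(iii) for all $(F,G,\Sigma_0)$ satisfying (A1)–(A2), every $\sigma>-\alpha$ is attainable;*

*(iv) for all $(F,G,\Sigma_0)$ satisfying (A1)–(A2), some $\sigma<0$ is attainable.*

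*Proof.* The equivalence (i) ⇔ (ii) is Lemma 2(c) in Appendix A. Theorem 1(i) gives (ii) ⇒ (iii), and (iii) ⇒ (iv) is immediate. If $h$ is finite, then $h(\lambda)/\lambda\to1$ as $\lambda\to+\infty$ by Lemma 2(b). For $F=\lambda$ large, $G=1$, and $\hat\Sigma_0=1$, we obtain $\sigma_\star>0$. Thus (iv) fails by Theorem 1(ii). ∎

**Remark 1 (Scope).** The SSC data are assumed exact, and the case $\sigma=\sigma_\star$ is not decided. The constant in (6) is not optimized and may be very large. Part (ii) concerns linear feedback and uniform bounds. Nonlinear adaptive laws can achieve asymptotic stabilization from much less information [17]. □

**Remark 2 (Literature Notes).** Low-gain design from moments originates in [2] and is developed in [3], [1]. The operator $\mathcal C_{\rm p}$ is used for moment assignment in [4], where stabilization relies on a full model.

When $\Delta$ ranges over a whole ball of $H^\infty$, the tolerable radius is finite for unstable $F$ [5], and linear time variation does not enlarge it [6]. In discrete time, [7] presents such a small-gain condition as the limit of designs that know only the unstable part. Theorem 1 shows that, given a damping profile, periodic feedback can replace the condition on the size of $\Delta$ by one on $\operatorname{eig}(F)$.

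Waiting for stable modes to decay between control actions is an established idea [8], [9]. In discrete time it yields sufficient conditions, such as a bound on the product of the largest unstable and stable eigenvalue moduli [10]. These parallel the sufficiency half of the case $d\equiv\alpha$. Periodic feedback also handles finite families of plants [11] and certain compact parametric families, the latter through alternating estimation and control phases [12]. To our knowledge, neither the threshold (7) nor Corollary 1 appears in this literature.

Our design uses generalized hold functions [13], built from entire functions as in the moment method for parabolic equations [14]. The converse borrows Herman's idea of bounding growth rates by complexifying a parameter [15]. Logarithmic integrals have a classical role in the theory of functions of exponential type [16], and the potential theory in Appendix A is standard. □

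## III. Design and Limitations

### A. Periodic Stabilization with $\mathcal C_{\rm d}$

The controller estimates $\zeta$ during the first half of each period and cancels the estimate during the second half. Both operations use one scalar kernel that suppresses all modes in $\Omega$. It is constructed in Appendix B.

**Lemma 1 (Interpolating Kernel).** *Suppose that (A1) holds, and let $\sigma'>\sigma_\star$ be real. For all sufficiently large $T$ there is a real smooth function $\kappa$, supported in $[0,(T-1)/2]$, such that $E(s):=\int e^{s\tau}\kappa(\tau)\,\mathrm d\tau$ satisfies*
$$E(F)=e^{FT},\qquad |E(s)|\le\frac{e^{\sigma'T}}{1+|s|}\quad\text{for all }s\in\Omega. \tag{8}$$

By (A2), we may define
$$\Gamma(\tau):=\bar G^{\mathsf T}e^{F^{\mathsf T}\tau}\Big(\int_0^1e^{Fr}\bar G\bar G^{\mathsf T}e^{F^{\mathsf T}r}\,\mathrm dr\Big)^{-1}$$
on $[0,1]$, and $\Gamma:=0$ elsewhere. The convolution $K:=\kappa*\Gamma$ is supported in $[0,(T+1)/2]$ and satisfies
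$$\int e^{F\tau}\bar GK(\tau)\,\mathrm d\tau=E(F)=e^{FT}. \tag{9}$$
On $[nT,(n+1)T)$, the controller $\mathcal K_T$ is
$$z_n=e^{-FT}\int_0^{(T-1)/2}\kappa(\tau)\,\eta(nT+\tau)\,\mathrm d\tau,\qquad u(t)=-K\big((n+1)T-t\big)z_n. \tag{10}$$
The input vanishes until $z_n$ is available. Thus (10) is causal, and is realized by $\nu$ integrators reset at the times $nT$.

*Proof of Theorem 1(i).* Fix $\sigma'\in(\sigma_\star,\sigma)$. In this proof $c$ is independent of the plant, $\gamma$, and $T$, while $c_T$ may depend on $T$. By (5) and (A1),
$$\|\Delta(s)\|\le\frac{c(1+\gamma)}{1+|s|}\quad\text{on }\partial\mathcal D\text{ and on }\operatorname{Re}s=-\alpha. \tag{11}$$
Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\int_0^\infty e^{-\sigma t}\|Me^{At}B\|\,\mathrm dt\le c(1+\gamma).$$
Since $\eta=\zeta+\Delta u$, it suffices to prove (6) with $\zeta$ in place of $\eta$.

By (4), the modes of $\zeta$ with $\operatorname{Re}\lambda<\sigma$ satisfy the required bound once $u$ does. We therefore block-diagonalize $F$, discard these modes, and apply (10) to the remaining block. If no block remains, we take $u=0$. This reduction preserves (A2) and does not increase $\sigma_\star$. We may now assume that $\|e^{-FT}\|\le cT^\nu e^{-\sigma T}$ for $T\ge1$.

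Set $\zeta_n:=\zeta(nT)$ and $\varepsilon_n:=ME(A)x(nT)$. Let $\mathcal O_n$ denote any term bounded by $c_Te^{-\alpha nT}\|y_{\rm f}\|_\alpha$. From (4) and (8)–(10),
$$\begin{aligned}z_n&=\zeta_n+e^{-FT}\varepsilon_n+\mathcal O_n,\\ \zeta_{n+1}&=e^{FT}(\zeta_n-z_n)+\mathcal O_n=-\varepsilon_n+\mathcal O_n.\end{aligned} \tag{12}$$
Variation of constants gives $\varepsilon_n=-\sum_{i=0}^{n-1}R_iz_{n-1-i}$, where
$$\begin{aligned}R_i&=ME(A)^2e^{iAT}\int_0^1e^{A\tau}B\Gamma(\tau)\,\mathrm d\tau\\&=\frac1{2\pi\mathrm j}\int_{\partial\mathcal D}E(s)^2e^{isT}\Delta(s)\Big(\int_0^1e^{s\tau}\Gamma(\tau)\,\mathrm d\tau\Big)\mathrm ds.\end{aligned}$$
The second equality is Cauchy's formula. The contour can be closed in $\Omega$ because the integrand is $O(|s|^{-3})$ there. By (8), (11), and the Lipschitz property of $d$,
$$\|R_i\|\le c(1+\gamma)e^{2\sigma'T}e^{-i\alpha T}.$$

Let $Z_n:=\max_{i\le n}e^{-\sigma iT}|z_i|$. Since $\sigma+\alpha>0$, summing a geometric series gives
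$$|\varepsilon_n|\le c(1+\gamma)e^{2\sigma'T}e^{\sigma(n-1)T}Z_{n-1}.$$
Substituting into (12), we obtain for $n\ge1$
$$e^{-\sigma nT}|z_n|\le c(1+\gamma)T^\nu e^{-2(\sigma-\sigma')T}Z_{n-1}+c_T\|y_{\rm f}\|_\alpha.$$
For a suitable $T_0$, the coefficient of $Z_{n-1}$ is at most $1/2$ whenever $T\ge T_0\log(2+\gamma)$. As $z_0=\eta_0+\mathcal O_0$, induction gives $\sup_nZ_n\le c_T(|\eta_0|+\|y_{\rm f}\|_\alpha)$. This bounds $u$ through (10) and $\zeta_n$ through (12). Equation (4) then bounds $\zeta$ between the times $nT$. ∎

### B. A Limitation for All Linear Controllers

The converse uses a family of plants indexed by a complex parameter $w$. For imaginary $w$ the plants are real and consistent with the data, so the controller must perform well on them. At one point of the right half-plane, the family has a set of modes at $\lambda$ that no input can affect. The parameter can accelerate only half that many modes, which explains the factor $1/2$ in (7).

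Call a function *regular* if it is holomorphic near $\operatorname{Re}s\ge-\alpha$ and bounded there by $c(1+|s|)^{-2}$. Its inverse Laplace transform is continuous and bounded by $c\,e^{-\alpha t}$. Convolution with it therefore preserves bounds of the form $O(e^{\sigma t})$.

*Proof of Theorem 1(ii).* Since $\sigma_\star>\sigma$, the function $h$ is finite. Let $\lambda$ attain the maximum in (7), and let $k$ be its multiplicity in $\mu$. Let $\phi$ be the function in Lemma 2(b), so that $\operatorname{Re}\phi(s)=h(s+\epsilon)+\epsilon$. Set $w_0:=\phi(\lambda)$, and choose $\epsilon>0$ so small that
$$2\sigma<2\operatorname{Re}\lambda-\operatorname{Re}w_0. \tag{13}$$

*Step 1: A family of plants.* Choose $V\in\mathbb C^{k\times\nu}$ of full row rank with $VF=JV$, where $J=\lambda I+S$ is a Jordan block. The non-zero row of $S^{k-1}V$ is a left eigenvector of $F$. Hence there is $g\in\mathbb R^p$ such that $b:=VGg$ satisfies $S^{k-1}b\ne0$. The vectors $b,Sb,\dots,S^{k-1}b$ then form a basis.

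By Hermite interpolation there is a $1\times m$ complex rational function $W$, whose only pole is $-\beta$, such that:

- $\sum_{i<k}S^ib\,W^{(i)}(\lambda)/i!=V\bar G$;
- $W/\mu$ is holomorphic at every other eigenvalue of $F$;
- $\phi^kW=O(|s|^{-3})$ on $\overline{\mathcal D}$.

For the last property, take a numerator of degree below $\deg\mu$ over a high power of $s+\beta$, and recall that $\phi$ grows at most polynomially. The first property says that $(sI-J)^{-1}bW$ has principal part $(sI-J)^{-1}V\bar G$ at $\lambda$. By (5), the strictly proper rational function
$$X(s):=(sI-J)^{-1}\big(VG\hat\Sigma_0(s)-bW(s)\big)$$
thus has no pole in $\overline{\mathcal D}$.

Set $Y:=(\phi-w_0)^kW$. Both $Y/\mu$ and $Y^\#/\mu$ are holomorphic near $\overline{\mathcal D}$. Define
$$\hat\Sigma^{w}:=\hat\Sigma_0-g\big[(\phi-w)^{-k}Y+(\phi+w)^{-k}Y^\#\big]. \tag{14}$$
For $w=\mathrm j\omega$ this transfer matrix is real. Also $|\phi\pm\mathrm j\omega|\ge\epsilon$ on $\overline{\mathcal D}$, so
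$$\gamma:=1+\sup_{\omega\in\mathbb R}\sup_{s\in\mathcal D}\|\hat\Sigma^{\mathrm j\omega}(s)\|<\infty.$$
Suppose that some linear controller guarantees $\sigma$ on $\mathcal P_\gamma$.

We claim that (6) holds, with the same constant, for each of the possibly irrational plants $\hat\Sigma^{\mathrm j\omega}$. With $\mu_1:=\mu/(s+\beta)^{\deg\mu+2}$, the function $(\hat\Sigma^{\mathrm j\omega}-\hat\Sigma_0)/\mu_1$ is holomorphic near $\overline{\mathcal D}$ and tends to zero at infinity. The map $s\mapsto1/(s+\beta)$ takes $\overline{\mathcal D}\cup\{\infty\}$ to a compact set with connected complement. By Mergelyan's theorem and symmetrization, this function is a uniform limit on $\overline{\mathcal D}$ of real polynomials $Q_n$ in $1/(s+\beta)$.

For large $n$, the plants $\hat\Sigma_0+\mu_1Q_n$ have realizations in $\mathcal P_\gamma$. They have the same feedthrough as $\hat\Sigma^{\mathrm j\omega}$, and their impulse responses converge uniformly to its impulse response because $\mu_1$ is regular. By Gronwall's inequality the closed-loop signals converge on bounded intervals, which proves the claim. After doubling the constant, (6) also holds for complex $\eta_0$ and $y_{\rm f}$.

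*Step 2: Experiments.* For $0\le l<k$, let $f_l$ be a smooth function that vanishes near $t=0$ and equals $t^le^{\lambda t}$ for $t\ge1$. Then $(\mathrm d/\mathrm dt-\lambda)^kf_l$ is smooth and compactly supported. Consequently, for any $f$ in the span of the $f_l$, the signal $\tilde f$ with Laplace transform $(\phi-w_0)^k\hat f$ has a regular transform.

For $\operatorname{Re}w\ge0$, connect the controller to
$$\begin{aligned}\xi&=(\phi-w)^{-k}(Yu+\tilde f),& y&=\hat\Sigma_0u-g(\xi+\tilde\xi),\\ \tilde\xi&=(\phi+w)^{-k}Y^\#u,& \dot\eta&=F\eta+Gy.\end{aligned} \tag{15}$$
This is the cascade with plant (14) and $y_{\rm f}=-g(\phi-w)^{-k}\tilde f$. Introduce the auxiliary signals
$$r:=\xi-Wu,\qquad \dot\ell=J\ell-br,\qquad \ell(0)=V\eta_0.$$
Subtracting the equations for $V\eta$ and $\ell$ gives
$$V\eta-\ell=\big[X-(sI-J)^{-1}b(\phi+w)^{-k}Y^\#\big]u. \tag{16}$$

We run $2k$ experiments, whose data do not depend on $w$. In the first $k$, we take $f=0$ and let $V\eta_0$ range over the standard basis. In the remaining $k$, we take $\eta_0=0$ and $f=f_l$. For $t\ge k$, let $\Psi_t(w)$ be the $2k\times2k$ matrix whose columns are the resulting vectors
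$$\operatorname{col}\big(\ell(t),\,r(t),\,r(t-1),\dots,r(t-k+1)\big).$$

For $w=\mathrm j\omega$, the norm $\|y_{\rm f}\|_\alpha$ is bounded uniformly in $\omega$. Hence $u$ and $\eta$ are $O(e^{\sigma t})$, uniformly in $\omega$. The functions $W$, $(\phi-w)^{-k}Y$, and $(sI-J)^{-1}b(\phi+w)^{-k}Y^\#$ are regular with uniform constants, and $X$ has its poles in $\operatorname{Re}s<-\alpha$. By (15) and (16), the same bound holds for $r$ and $\ell$. Therefore
$$|\det\Psi_t(\mathrm j\omega)|\le c_1e^{2k\sigma t}\quad\text{for all }\omega\in\mathbb R,\ t\ge k. \tag{17}$$

For $w=w_0$, the factors $(\phi-w_0)^k$ cancel in (15). Then $\xi=Wu+f$, so $r=f$ whatever the input. It follows that
$$\Psi_t(w_0)=\begin{bmatrix}e^{Jt}&*\\0&\big[(t-i)^le^{\lambda(t-i)}\big]_{i,l=0}^{k-1}\end{bmatrix}.$$
The Vandermonde formula gives, with $c_0>0$ independent of $t$,
$$|\det\Psi_t(w_0)|=c_0e^{2kt\operatorname{Re}\lambda}. \tag{18}$$

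*Step 3: Growth in $w$.* By Lemma 2(b), $1/\phi(s)=\int(s-\mathrm j\omega)^{-1}\mathrm d\vartheta(\omega)$ for a probability measure $\vartheta$. Let $a_\tau\in L^2(\vartheta)$ be the unit vector $\omega\mapsto e^{-\mathrm j\omega\tau}$, which depends continuously on $\tau$. The impulse response of $1/\phi$ at time $\tau-\tau'$ is $\langle a_{\tau'},a_\tau\rangle$. Hence the system
$$\dot\chi=\pm w\langle\chi,a_\tau\rangle a_\tau+v\,a_\tau,\qquad \chi(0)=0,$$
with input $v$ and output $\langle\chi,a_\tau\rangle$, has transfer function $(\phi\mp w)^{-1}$. Note that $w$ multiplies an orthogonal projection of rank one. We realize each of $(\phi\mp w)^{-k}$ by $k$ such systems in series.

The filter $Y$ is realized on $L^2\big(\mathrm d\omega/\pi(1+\omega^2)\big)$ by $\dot\chi=\tfrac12(1+\omega^2)Y(\mathrm j\omega)u\,a_\tau$ with output $\langle\chi,a_\tau\rangle$, and likewise for $Y^\#$. All other blocks are finite-dimensional. Append constant states holding the coefficients of $f$, and $k$ states that record the samples $r(t-i)$ by resets.

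The whole loop on $[0,t]$ now has the form required by Lemma 3 in Appendix C. Thus $\det\Psi_t$ is entire, and $e^{-ktw}\det\Psi_t(w)$ is bounded on $\operatorname{Re}w\ge0$.

*Step 4: Conclusion.* An entire function that is bounded on a half-plane is bounded there by its supremum on the boundary line. By (17) and (18),
$$c_0\,e^{kt(2\operatorname{Re}\lambda-\operatorname{Re}w_0)}\le c_1e^{2k\sigma t}\quad\text{for all }t\ge k.$$
Letting $t\to\infty$ contradicts (13). ∎

### C. Time-Invariant Feedback

For comparison, the classical gain-margin argument of [18] shows that time variation is essential in Theorem 1(i), for every damping profile.

**Proposition 1 (Time-Invariant Limitation).** *Suppose that (A1)–(A2) hold, and let $\lambda$ be a root of $\mu$ of multiplicity $k$. There is $c>0$ with the following property. If $\gamma\ge2\|\Sigma_0\|_{\mathcal D}$ and a linear controller with constant coefficients and no resets guarantees $\sigma$ on $\mathcal P_\gamma$, then*
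$$\sigma\ge\operatorname{Re}\lambda-c\,\gamma^{-1/k}.$$

*Proof.* Assume $\sigma<\operatorname{Re}\lambda$. Let $\varphi$ be a left eigenvector for $\lambda$, real if $\lambda$ is real, and choose $g\in\mathbb R^p$ with $\varphi Gg\ne0$. Take a real rational row $W$, with only pole $-\beta$, such that $\mu W$ is strictly proper and
$$W(\lambda)=\varphi G\hat\Sigma_0(\lambda)/(\varphi Gg).$$
The plants $\hat\Sigma_0+\theta g\mu W$ lie in $\mathcal P_\gamma$ for real $|\theta|\le\Theta:=\gamma/(2\sup_{\mathcal D}\|g\mu W\|)$.

Let $U_\theta$ be the closed-loop transfer matrix from $y_{\rm f}$ to $u$. By (6), it has no pole in $\operatorname{Re}s>\sigma$. The scalar functions $Q_\theta:=\mu WU_\theta g$ satisfy $(1-\theta Q_0)(1+\theta Q_\theta)=1$. Thus $\Theta Q_0$ takes no real value of modulus at least one on this half-plane. We may therefore write $\Theta Q_0=2f/(1+f^2)$, with $f$ holomorphic and $|f|<1$.

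The transfer matrix $(sI-F)^{-1}G(I+\hat\Sigma_0U_0)$ from $y_{\rm f}$ to $\eta$ has no pole at $\lambda$, which forces $W(\lambda)U_0(\lambda)g=-1$. Hence $f$ has a zero of order $k$ at $\lambda$, and the Schwarz lemma gives
$$\frac{\Theta\,|\mu^{(k)}(\lambda)|}{2\,k!}\le\big(2(\operatorname{Re}\lambda-\sigma)\big)^{-k}.\qquad∎$$

### D. Example: Three Damping Profiles

Table I compares three profiles with the same slowest rate $\alpha=1$, for a scalar driven system $F=\lambda$. Some negative exponent is attainable when $\lambda$ is below the critical value, and none when it is above.

**Table I.** Effect of high-frequency damping.

| Profile | $h(s)$ | Critical $\lambda$ | Infimal attainable $\sigma$ for $\lambda=0$ |
|---|---|---|---|
| $d\equiv1$ | $\operatorname{Re}s+1$ | $1$ | $-1/2$ |
| $\omega^2=4d^2(d-1)(d+2)$, $d\geq1$ | $\operatorname{Re}(s+\sqrt{s+2})$ | $2$ | $-1/\sqrt2$ |
| $d=1+c\lvert\omega\rvert$, $c>0$ | $+\infty$ | $+\infty$ | $-1$ |

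The second profile grows like $\sqrt{|\omega|/2}$. In the first two rows, the listed function is a harmonic majorant of $(\operatorname{Re}s)^+$ that vanishes on $\partial\mathcal D$. It exceeds the least majorant by $O(1+|s|^{1/2})$. Since $\mathcal D$ lies in a sector of opening less than $2\pi$, the Phragmén–Lindelöf principle shows that the excess is zero. The last row follows from Corollary 1.

Linear growth is not necessary for Corollary 1(i). The profile $1+|\omega|/\log^a(e+|\omega|)$, with $a>0$, satisfies it exactly when $a\le1$.

## IV. Conclusions

Under (A1)–(A2), the infimal exponent that linear feedback can guarantee from exact SSC data and a damping profile, for all gain bounds, is $\max\{-\alpha,\sigma_\star\}$. Periodic controllers approach this value. It equals $-\alpha$ for every driven system precisely when the logarithmic integral of the profile diverges.

Three problems remain open. The first is the trade-off between the exponent, the transient constant, and errors in the moments. The second is the corresponding theory for the tuning estimators of [1]. The third is output regulation: the input (10) vanishes on part of each period, so it does not by itself reject persistent disturbances.

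## Appendix A: The Harmonic Majorant

The function $\operatorname{Re}s+d(\operatorname{Im}s)$ is $(1+L)$-Lipschitz. Hence, for $s\in\overline{\mathcal D}$ and $t>0$, the open disc with center $s+t$ and radius $t/(1+L)$ lies in $\mathcal D$.

**Lemma 2 (Properties of $h$).**

*(a) There are continuous subharmonic functions $v_1\le v_2\le\cdots$ on $\mathbb C$ that vanish on $\Omega$, satisfy $0\le v_N\le(\operatorname{Re}s)^++N$, and have $\lim v_N\ge h$ on $\mathcal D$.*

*(b) If $h$ is finite, then $h(x)/x\to1$ as $x\to+\infty$. For each $\epsilon>0$ there is a function $\phi=\phi^\#$, holomorphic near $\overline{\mathcal D}$ and of polynomial growth on it, with $\operatorname{Re}\phi(s)=h(s+\epsilon)+\epsilon$. Moreover, $1/\phi(s)=\int(s-\mathrm j\omega)^{-1}\mathrm d\vartheta(\omega)$ on $\operatorname{Re}s>0$ for a probability measure $\vartheta$.*

*(c) The function $h$ is finite if and only if $\int d(\omega)(1+\omega^2)^{-1}\mathrm d\omega<\infty$.*

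*Proof.* (a): Let $\mathcal D_N$ be the region of the profile $\min\{d,N\}$. It is simply connected, hence regular for the Dirichlet problem. Let $b_N$ be the bounded harmonic function on $\mathcal D_N$ with boundary values $-\operatorname{Re}s\in(0,N]$. Set $v_N:=\operatorname{Re}s+b_N$ on $\mathcal D_N$ and $v_N:=0$ elsewhere.

The extended maximum principle [19] gives $v_{N+1}\ge v_N\ge0$. Thus $v_N$ is subharmonic and majorizes $(\operatorname{Re}s)^+$. By Harnack's theorem, the limit on $\mathcal D$ is either $+\infty$ or a harmonic majorant.

(b): By uniqueness, $h(\bar s)=h(s)$. So $h=\operatorname{Re}\phi_0$ for a holomorphic $\phi_0=\phi_0^\#$ on $\mathcal D$. By the Herglotz representation on the right half-plane,
$$\lim_{x\to+\infty}\frac{\phi_0(x)}x=\inf_{\operatorname{Re}s>0}\frac{h(s)}{\operatorname{Re}s}=:c_*\ge1.$$
Since $h/c_*$ is also a harmonic majorant, $c_*=1$. Set $\phi(s):=\phi_0(s+\epsilon)+\epsilon$. Then $1/\phi$ has positive real part and $x/\phi(x)\to1$, so its Herglotz representation has the stated form.

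If $\operatorname{Re}\phi>0$ on a disc of radius $\rho$, then $|\phi'/\phi|\le2/\rho$ at its center. For $s\in\overline{\mathcal D}$ and $t:=2|s|+1$, integrate this bound along the segments from $s$ to $s+t$ and from $s+t$ to $t$. This gives
$$|\phi(s)|\le e^2(1+t/\epsilon)^{2(1+L)}\phi(t),$$
which proves polynomial growth.

(c): Suppose that $h$ is finite. Averaging $h\ge(\operatorname{Re}s)^+$ over circles about $\mathrm j\omega$ gives $h(\mathrm j\omega)\ge d(\omega)/(\pi(1+L))$. Positivity of $h$ gives $\int h(\mathrm j\omega)(1+\omega^2)^{-1}\mathrm d\omega\le\pi h(1)$. Hence the integral converges.

Conversely, convergence and the Lipschitz property imply $d(r)=o(r)$. If $re^{\pm\mathrm j(\pi/2+\psi)}\in\mathcal D$ with $0<\psi\le\pi/2$, then
$$r\sin\psi<d(r\cos\psi)\le d(r)+Lr\sin^2\psi.$$
For $r$ beyond some $r_0>\max\{1,d(0)\}$, the first inequality gives $L\sin\psi\le1/2$, and then $\sin\psi\le2d(r)/r$. The angular measure $\theta(r)$ of $\mathcal D\cap\{|s|=r\}$ therefore satisfies $\pi/\theta(r)\ge1-2d(r)/r$.

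We use the Carleman–Tsuji inequality [20, Theorems III.67–68]. It states that if $v\ge0$ is subharmonic on $\mathbb C$ and vanishes outside $\mathcal D$, and no circle $|s|=r\geq r_0$ lies in $\mathcal D$, then for $R>4r_0$
$$\max_{|s|\le r_0}v\le c\,\exp\Big(-\pi\int_{2r_0}^{R/2}\frac{\mathrm dr}{r\,\theta(r)}\Big)\max_{|s|=R}v,$$
with an absolute constant $c$. For $v=v_N$, the right side is at most $c'(R+N)/R$, where $c'$ is independent of $N$ and $R$. Letting $R\to\infty$ gives $v_N(1)\le c'$, and $h$ is finite by (a). ∎

## Appendix B: Construction of the Kernel

We use Hörmander's theorem [21, Theorem 4.4.2]. If $\psi\not\equiv-\infty$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial U=g$ has a solution satisfying
$$\int_{\mathbb C}|U|^2e^{-\psi}(1+|s|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\psi}. \tag{19}$$
Both integrals are with respect to area.

*Proof of Lemma 1.* Fix $\sigma''\in(\sigma_\star,\sigma')$. By Lemma 2(a), there are $N$ and $\epsilon>0$ such that $v(s):=v_N(s-\epsilon)$ satisfies
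$$\operatorname{Re}s-\tfrac12v(s)<\sigma'' \tag{20}$$
on $\operatorname{eig}(F)$. Let $\chi$ be a smooth cutoff that equals one near $\operatorname{eig}(F)$ and has compact support in the part of $\mathcal D$ where (20) holds. Choose $\rho>0$ such that both $v$ and $\chi$ vanish within distance $\rho$ of $\Omega$.

Let $E_0(s):=\int e^{s\tau}\kappa_0(\tau)\,\mathrm d\tau$, where $\kappa_0$ is a smooth probability density supported in $(0,1)$. We concentrate $\kappa_0$ so close to zero that $E_0$ does not vanish on $\operatorname{supp}\chi$. For every $l$,
$$|E_0(s)|\le c_l(1+|s|)^{-l}e^{(\operatorname{Re}s)^+}. \tag{21}$$
None of these choices depends on $T$.

For $T>3$, apply (19) with
$$\psi:=(T-3)v+2\log|\mu|,\qquad g:=e^{sT}E_0^{-1}\,\bar\partial\chi.$$
On the support of $\bar\partial\chi$, both $|\mu|$ and $|E_0|$ are bounded below. By (20), the right side of (19) is at most $c\,e^{2\sigma''T}$, with $c$ independent of $T$. Define the entire function
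$$E:=\chi e^{sT}-E_0U.$$
Near $\operatorname{eig}(F)$, the function $U$ is holomorphic and $U/\mu$ is square integrable. Hence $U/\mu$ is holomorphic there, and $E(F)=e^{FT}$.

If the open disc of radius $\rho$ about $s$ misses $\operatorname{supp}\chi$, then the mean value inequality and (19) give
$$|U(s)|\le c(1+|s|)^{\nu+2}e^{\sigma''T}\exp\Big(\frac{T-3}2\max_{|s'-s|\le\rho}v(s')\Big).$$
On $\Omega$ the last factor equals one. With (21), this gives $|E(s)|\le c\,e^{\sigma''T}/(1+|s|)$ on $\Omega$, and (8) follows for large $T$.

Since $v\le(\operatorname{Re}s)^++N$, we also have, for every $l$ and all $s\in\mathbb C$,
$$|E(s)|\le c_{l,T}(1+|s|)^{-l}e^{\frac{T-1}2(\operatorname{Re}s)^+}.$$
By the Paley–Wiener theorem, $E$ is the transform of a smooth $\kappa$ supported in $[0,(T-1)/2]$. Replacing $E$ by $(E+E^\#)/2$ makes $\kappa$ real and preserves (8). ∎

## Appendix C: Growth of Determinants

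**Lemma 3 (Volume Bound).** *In a complex Hilbert space $\mathcal H$, consider*
$$\dot Z=\big(\mathcal A(\tau)+wP(\tau)-w\tilde P(\tau)\big)Z,\qquad 0\le\tau\le t,$$
*with finitely many bounded linear resets. Suppose that the coefficients are bounded and piecewise norm-continuous, and that $P(\tau)$ and $\tilde P(\tau)$ are orthogonal projections of rank $k$. Let $Z_1,\dots,Z_n$ be solutions, and let $\mathcal L:\mathcal H\to\mathbb C^n$ be bounded and linear. Suppose that $\mathcal A$, $P$, $\tilde P$, $\mathcal L$, the resets, and the initial values do not depend on $w$. Then $\det[\mathcal LZ_1(t)\ \cdots\ \mathcal LZ_n(t)]$ is entire in $w$ and is $O(e^{kt\operatorname{Re}w})$ on $\operatorname{Re}w\ge0$.*

*Proof.* The Picard series shows that the solutions are entire in $w$. Let $\mathcal V(\tau)$ be the square root of their Gram determinant. Between resets, either $\mathcal V\equiv0$ or
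$$\frac{\mathrm d}{\mathrm d\tau}\log\mathcal V=\operatorname{Re}\sum_{i=1}^n\big\langle(\mathcal A+wP-w\tilde P)e_i,e_i\big\rangle\le n\|\mathcal A\|+k\operatorname{Re}w,$$
where $(e_i)$ is an orthonormal basis of their span. The inequality uses $0\le\sum_i\langle Pe_i,e_i\rangle\le k$ and $\langle\tilde Pe_i,e_i\rangle\ge0$. Each reset, and finally $\mathcal L$, multiplies $\mathcal V$ by at most the $n$-th power of its norm. ∎
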